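# Distinguishing Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic models of Nalls and Bjorndahl, an agent's ability to tell actions apart depends on the world, and the basic language detects this ability only through its effects on knowledge. We ask how many actions it can take for a difference in ability to have such an effect, and whether one can decide if it ever will. For finite models with Boolean preconditions, with the set of actions part of the input, we show that an Ackermannian number of actions suffices, that no primitive recursive bound does, and that logical equivalence is Ackermann-complete. For a certain fixed set of actions with preconditions of modal depth one, equivalence is undecidable. Both lower bounds hold for two agents, and for models that differ only in whether one agent, at one world, distinguishes two actions.

## 1 Introduction

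A *dynamic model* describes both what agents know and how they perceive epistemic actions. Nalls and Bjorndahl [17] introduced these models to represent uncertainty about perception: whether Bob can distinguish two announcements may depend on whether he speaks French, and Anne may not know if he does. Their language $\mathcal L_{DL}$ has modalities for knowledge and for actions, but no vocabulary for perception itself.

This omission matters. In ordinary action logic [3], two finite pointed models satisfy the same formulas exactly when they are bisimilar, which can be checked in polynomial time. The same goes for dynamic models once atoms describing perception are added, since the resulting language $\mathcal L_{DL}^+$ reduces to a static one [17]. The language $\mathcal L_{DL}$, however, lies strictly between epistemic logic and $\mathcal L_{DL}^+$. It registers a difference in perception only when some sequence of actions turns it into a difference in knowledge. How long can that take, and can we tell whether it will ever happen?

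We answer both questions for finite models. When preconditions are Boolean, two inequivalent models are separated by a formula whose action nesting depth is at most Ackermannian in the numbers of worlds and actions. Equivalence is therefore decidable. When the set of actions is part of the input, it is Ackermann-complete, and no primitive recursive bound on the depth exists. Once preconditions of modal depth one are allowed, equivalence is undecidable, even for a fixed set of actions. The lower bounds need just two agents and a single change to one agent's perception at one world. Thus, deleting the perception atoms turns a polynomial-time problem into an undecidable one.

To our knowledge, this equivalence problem has not been studied. (We work from [17]; a journal version appeared as [5].) The nearest notion is *update equivalence*, which compares single updates on all epistemic models [10, 4]. We instead compare arbitrarily long sequences of updates on given models. Logics of attention [7, 4] also make perception depend on the world, but they record it in the language. Sadzik [18] studies the stabilization of iterated updates by an ordinary action model. In epistemic planning, plan existence is decidable for Boolean preconditions [22] and undecidable in general [2], and Achilleos [1] has recently proved undecidability for preconditions of depth one. There the goal formula is given, whereas equivalence quantifies over all formulas.

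Several of our techniques have antecedents. Combining congruences with Dickson's lemma goes back to work on basic parallel processes [9]. Bisimilarity for first-order grammars was shown to be Ackermann-complete in [13, 14], with a lower bound that also uses counter machines. The parity device in Section 4 is adapted from Grohe's one-way switches [12], which build on [8].

Section 2 recalls the framework and gives two examples. Section 3 proves the upper bound, and Section 4 proves the lower bounds.

## 2 Dynamic Models

Let $G$ be a finite set of agents and $\Sigma$ a finite set of actions. The language $\mathcal L_{DL}$ is given by

$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_j\varphi \mid [\sigma]\varphi,$$

where $p$ is a primitive proposition, $j\in G$ and $\sigma\in\Sigma$. We write $\hat K_j$ for $\neg K_j\neg$. The **action depth** of a formula is the nesting depth of its modalities $[\sigma]$, and $\mathcal L_{EL}$ consists of the formulas of action depth $0$. Each action has a precondition $Pre(\sigma)\in\mathcal L_{EL}$, which is **Boolean** if it contains no $K_j$.

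A **dynamic model** $M=\langle W,\{\sim_j\},\{f_j\},V\rangle$ consists of an epistemic model, in which each $\sim_j$ is an equivalence relation, together with an equivalence relation $f_j(w)$ on $\Sigma$ for each agent and world. It is required that $f_j(w)=f_j(w')$ whenever $w\sim_j w'$. We call the classes of $f_j(w)$ **blocks**, and write $[w]_j$ for the $\sim_j$-class of $w$.

The worlds of the **updated model** $M^+$ are the pairs $(w,\sigma)$ such that $\sigma$ is **executable** at $w$, meaning that $(M,w)\vDash Pre(\sigma)$. Such a pair inherits its valuation and its relations $f_j$ from $w$, and

$$(w,\sigma)\sim_j(w',\sigma') \quad\text{iff}\quad w\sim_j w' \text{ and } (\sigma,\sigma')\in f_j(w).$$

The formula $[\sigma]\varphi$ holds at $(M,w)$ if either $\sigma$ is not executable there or $(M^+,(w,\sigma))\vDash\varphi$. The other clauses are standard.

We write $\equiv$ for agreement on all of $\mathcal L_{DL}$, and $\equiv_r$ for agreement on formulas of action depth at most $r$. The **equivalence problem** asks, given $(\Sigma,Pre)$ and two finite pointed dynamic models over it, whether $(M,w)\equiv(M',w')$.

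**Example 1.** In a scenario from [17], Carl announces in French whether a policy has passed. There is one $p$-world and one $\neg p$-world, and the actions $\sigma_p$ and $\sigma_{\neg p}$ have preconditions $p$ and $\neg p$. Compare a model in which Bob distinguishes these actions with one in which he does not. If Bob is initially ignorant about $p$, the formula $[\sigma_p]K_bp$ separates the two models at the $p$-world. If he already knows whether $p$, his classes remain singletons after any number of updates, and the models are equivalent. ∎

**Example 2.** Now Carl can report that the policy passed in French ($\sigma_F$) or in German ($\sigma_G$), each with precondition $p$. If it failed, he mutters something unintelligible ($\tau$, with precondition $\neg p$). Anne speaks exactly one of the two languages, and cannot distinguish a report in the other from $\tau$. There are four worlds, determined by the value of $p$ and by Anne's language, and $p$ is the only proposition. Anne knows her language but not whether $p$. Bob knows whether $p$ but not Anne's language.

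In $M$, Bob distinguishes all three actions. In $M'$, he cannot tell French from German.

After one action there are three kinds of worlds: Anne understood a report, she missed a report, or the policy failed. In both updated models, Anne confuses the last two kinds and Bob confuses the first two. Worlds of the same kind are therefore bisimilar, so $(M,w)\equiv_1(M',w)$ for every $w$.

Nevertheless, the formula $[\sigma_F][\sigma_G]K_bK_ap$ separates the models at a $p$-world. In $M$, Bob knows that both languages were used, so he knows that Anne has understood. In $M'$, he considers it possible that Carl used the wrong language twice. ∎

### 2.1 Bisimulations

The **unfolding** $H(M)$ is the disjoint union of $M,M^+,M^{++},\dots$. Its points are **histories** $(w,h)$, where $h$ is a word of successively executable actions. We have $(w,h)\sim_j(w',h')$ exactly when $w\sim_j w'$ and the words $h,h'$ have equal length and are related letter by letter by $f_j(w)$. We write $x\sigma$ for the history $x$ extended by $\sigma$. To compare two models, we take their disjoint union.

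Given an equivalence relation $\theta$ and sets $X,Y$, write $X\mathrel\theta Y$ if $X$ and $Y$ meet the same $\theta$-classes. Call $\theta$ an **epistemic bisimulation** if, whenever $x\mathrel\theta y$, the points $x,y$ satisfy the same primitive propositions and $[x]_j\mathrel\theta[y]_j$ for all $j$. Related points then agree on $\mathcal L_{EL}$, so the same actions are executable at them. Call $\theta$ a **dynamic bisimulation** if, in addition, $x\mathrel\theta y$ implies $x\sigma\mathrel\theta y\sigma$ for each executable $\sigma$.

**Lemma 3.** *Every dynamic bisimulation is contained in $\equiv$. If $M$ is finite, then each $\equiv_r$ is an epistemic bisimulation on $H(M)$, and $\equiv$ is a dynamic bisimulation.*

*Proof.* The first claim follows by induction on formulas. The second is the Hennessy–Milner argument [6]. Suppose that $x'\in[x]_j$ is $\equiv_r$-related to no member of the finite set $[y]_j$. A conjunction $\varphi$ of action depth at most $r$ then holds at $x'$ and fails throughout $[y]_j$, so $\hat K_j\varphi$ separates $x$ from $y$. The same argument applies to $\equiv$. Finally, if $\varphi$ separates $x\sigma$ from $y\sigma$, then $[\sigma]\varphi$ separates $x$ from $y$. ∎

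### 2.2 Boolean preconditions

With Boolean preconditions, executability depends only on the valuation, and the order of actions is immaterial (compare [15]). We can therefore replace words by multisets.

Let $U(M)$ consist of the **points** $x=(w,m)$, where $m\in\mathbb N^\Sigma$ is a multiset of actions executable at $w$. The **length** $|x|$ is the size $|m|$ of the multiset. The point $x$ has the valuation of $w$, and executing $\sigma$ takes it to $x+\sigma=(w,m+\sigma)$. Put $(w,m)\sim_j(w',m')$ if $w\sim_j w'$ and $m,m'$ have the same number of elements in each block of $f_j(w)$.

Counting letters gives a map $H(M)\to U(M)$ that preserves valuations and commutes with actions. It sends each $\sim_j$-class *onto* a $\sim_j$-class, because a multiset with the right block totals can be arranged to match a given word block by block. Hence the map preserves all formulas, and bisimulations on $U(M)$ pull back to bisimulations on $H(M)$. Lemma 3 holds for $U(M)$ with the same proof.

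## 3 The Upper Bound

Throughout this section, $M$ is finite and all preconditions are Boolean.

Two points are **similar** if they have the same length and the same valuation. The **congruence generated** by a set of similar pairs is the least equivalence relation that contains $(x+m,y+m)$ for each pair $(x,y)$ in the set and each multiset $m$ executable at $x$. It relates only similar points, and it is preserved by adding an action to both sides.

To see that a congruence is a bisimulation, one apparently has to examine every $m$. It turns out that $|m|\le1$ is enough. Say that a pair $(x,y)$ is **matched** by $\theta$ if, for every agent $j$ and every executable $\sigma$,

$$[x]_j\mathrel\theta[y]_j \qquad\text{and}\qquad [x+\sigma]_j\mathrel\theta[y+\sigma]_j.$$

**Lemma 4.** *A congruence $\theta$ that matches each of its generating pairs is a dynamic bisimulation.*

*Proof.* For $X\subseteq U(M)$ and $E\subseteq\Sigma$, let $X+E$ be the set of points $x+\tau$ with $x\in X$ and $\tau\in E$ executable at $x$. These operations commute with one another. Moreover, $X\mathrel\theta Y$ implies $(X+E)\mathrel\theta(Y+E)$.

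Fix a generating pair $(x,y)$ and an agent $j$. Put $X=[x]_j$ and $Y=[y]_j$, and let $E_\sigma$ and $E'_\sigma$ be the blocks of $\sigma$ for $j$ at $x$ and $y$, respectively. For an executable multiset $m=\sigma_1+\dots+\sigma_k$, the definition of $\sim_j$ gives

$$[x+m]_j=X+E_{\sigma_1}+\dots+E_{\sigma_k},\qquad [y+m]_j=Y+E'_{\sigma_1}+\dots+E'_{\sigma_k}.$$

Since $(x,y)$ is matched, for each $i$ we have

$$(X+E_{\sigma_i})\mathrel\theta(Y+E'_{\sigma_i})\mathrel\theta(X+E'_{\sigma_i}).$$

So in the expression for $[x+m]_j$ we can move $E_{\sigma_i}$ next to $X$ and replace it by $E'_{\sigma_i}$, without changing which $\theta$-classes are met. Do this for each $i$, and then replace $X$ by $Y$. We obtain $[x+m]_j\mathrel\theta[y+m]_j$.

The pairs $(z,z')$ with $[z]_j\mathrel\theta[z']_j$ form an equivalence relation, which therefore contains $\theta$. The remaining requirements hold for every congruence. ∎

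The lemma does not say that one action suffices to separate two models, because matching one pair may require new generators of greater length. In Example 2, this corresponds to the separating formula $[\sigma_F]K_b[\sigma_G]K_ap$. We must bound how often new generators are needed.

A sequence $(w_0,m_0),(w_1,m_1),\dots$ in $\{1,\dots,s\}\times\mathbb N^d$ is **bad** if there are no $i<k$ with $w_i=w_k$ and $m_i\le m_k$ coordinatewise. Let $L(s,d)$ be the greatest length of a bad sequence with $|m_i|\le i$ for all $i$. We use two known bounds ([11, Proposition 5.2] and [19, §3.2]):

- There is a primitive recursive $g$ with $L(s,d)\le F_\omega(g(s+d))$, where $F_\omega$ is the Ackermann function of the fast-growing hierarchy.
- For fixed $d$, $L(s,d)$ is bounded by a primitive recursive function of $s$.

(To obtain the form used in [11], encode $w_i$ by the two coordinates $w_i$ and $s-w_i$.)

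**Theorem 5.** *Let $M$ be a finite dynamic model with Boolean preconditions, and let $N\ge L(|W|,|\Sigma|)$. If $(M,w)\equiv_N(M,v)$, then $(M,w)\equiv(M,v)$.*

*Proof.* Write $x\simeq y$ if $|x|=|y|\le N$ and $x\equiv_{N-|x|}y$. Such points are similar. By Lemma 3 and its proof:

- (a) if $x\simeq y$ and $|x|<N$, then $x+\sigma\simeq y+\sigma$ for each executable $\sigma$;
- (b) if $x\simeq y$, then each member of $[x]_j$ is $\simeq$-related to a member of $[y]_j$.

Suppose that $w\equiv_Nv$ but $w\not\equiv v$. We construct pairs $\pi_0,\dots,\pi_N$ in $\simeq$ such that the points of $\pi_i$ have length at most $i$ and $\pi_i\notin\theta_i$. Here $\theta_i$ denotes the congruence generated by $\pi_0,\dots,\pi_{i-1}$, so that $\theta_0$ is the identity.

Start with $\pi_0=((w,0),(v,0))$. For $1\le i\le N$, the congruence $\theta_i$ contains $\pi_0$, so it is not a dynamic bisimulation. By Lemma 4, it fails to match some $\pi_r$ with $r<i$. Thus $[x]_j\mathrel{\theta_i}[y]_j$ fails for some agent $j$ and some pair $(x,y)$ obtained from $\pi_r$ by adding at most one action. We have $|x|\le i$, and $x\simeq y$ by (a). After exchanging $x$ and $y$ if necessary, some $x'\in[x]_j$ is $\theta_i$-related to no member of $[y]_j$. By (b), choose $y'\in[y]_j$ with $x'\simeq y'$, and put $\pi_i=(x',y')$.

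Now order $U(M)$ linearly, first by a fixed order on worlds and then lexicographically on multisets. Adding the same multiset to two similar points preserves their order. The two points of $\pi_i$ lie in distinct finite $\theta_i$-classes. Let $z_i'<z_i$ be the least elements of these classes. Then $|z_i|\le i$, the point $z_i$ is least in its $\theta_i$-class, and $z_i'\mathrel{\theta_{i+1}}z_i$.

Suppose that $z_k=z_i+m$ for some $i<k$. Then $z_i'+m$ is smaller than $z_k$ and is $\theta_k$-related to it, which is impossible. So $z_0,\dots,z_N$ is a bad sequence of length $N+1>L(|W|,|\Sigma|)$, a contradiction. ∎

The class $\mathsf{ACK}$ consists of the problems decidable in time $F_\omega(g(n))$ for some primitive recursive $g$. Computing such a bound, and incurring an elementary overhead on it, stays within the class [19, Lemma 4.6 and Theorem 5.1]. Completeness refers to primitive recursive reductions.

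**Corollary 6.** *For Boolean preconditions, the equivalence problem is in $\mathsf{ACK}$. It is primitive recursive for each fixed number of actions.*

*Proof.* By induction on formulas, $\simeq$ is the coarsest equivalence relation on points of length at most $N$ that refines similarity and satisfies (a) and (b). We can therefore compute it by partition refinement on at most $|W|(N+1)^{|\Sigma|}$ points. Apply Theorem 5, taking for $N$ the appropriate bound on $L$. ∎

## 4 The Lower Bounds

We now make a difference in perception depend on the outcome of a computation. The actions performed so far will serve as counters. Since indistinguishable histories have equal length, it is convenient to use machines that conserve the sum of their counters.

A **transfer machine** $P$ has finite sets $Q$ of states and $C$ of counters, an initial state $q_{in}$, and a finite set of instructions, one of which is designated $\delta_*$. A **configuration** is a pair $(q,n)\in Q\times\mathbb N^C$. Every configuration with state $q_{in}$ is **initial**. An instruction has the form $\delta=(q,c,Z,c',q')$, with $c,c'\in C$ and $Z\subseteq C$. For each $n$ that vanishes on $Z$, it is **enabled** at $(q,n+c)$ and gives the step

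$$(q,n+c)\longrightarrow(q',n+c').$$

A configuration is **reachable** if it can be obtained from an initial one by steps. It is **lossily reachable** if it can be obtained by steps and arbitrary decreases of the counters.

An ordinary counter machine with start state $q_0$ and target state $q_f$ becomes a transfer machine as follows. Add a new counter $c_0$, the *pool*. An increment of $c$ moves a token from $c_0$ to $c$, and a decrement moves one back. A zero test of $c$ moves a token from $c_0$ to $c_0$, with $Z=\{c\}$. From a new state $q_{in}$, a single instruction of the same kind tests all the original counters for zero and enters $q_0$. Finally, let $\delta_*=(q_f,c_0,\emptyset,c_0,q_f)$.

Every finite run of the original machine from empty counters lifts to the transfer machine, given a large enough pool. Conversely, erasing the pool from a run that has left $q_{in}$ gives a run of the original machine. This holds with or without losses. So $\delta_*$ can be enabled exactly when $q_f$ can be reached.

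We use two known facts. Reachability of a given state from empty counters is $\Sigma^0_1$-complete for two-counter machines [16]. It is $\mathsf{ACK}$-complete for lossy machines when the number of counters is part of the input [21, 20]; see also [19, §3.2].

### 4.1 The models

Given $P$, we define a dynamic model $M_P$. It has many agents, which we reduce to two in Section 4.4.

The actions are the counters $c\in C$ and, for each counter $c$, five **marks** $A_0^c,A_1^c,B_0^c,B_1^c,D^c$. When discussing an instruction $\delta=(q,c,Z,c',q')$, we use only the marks of its first counter $c$, and we omit the superscript. Each action $\sigma$ has its own primitive proposition $p_\sigma$ as its precondition, so we may choose freely where it is executable.

Each state $q$ has two **control worlds** $q^0,q^1$, at which exactly the counters are executable. Each instruction $\delta=(q,c,Z,c',q')$ has eight worlds of its own:

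| Worlds | Kind | Executable actions |
|---|---|---|
| $s_{00},s_{01},s_{10},s_{11}$ | source | $C\setminus Z$ and the five marks |
| $t_0,t_1$ | target | $C\setminus Z$ and the five marks |
| $u_A$ | $A$-test | $C\setminus Z$, $A_0$, $A_1$ |
| $u_B$ | $B$-test | $C\setminus Z$, $B_0$, $B_1$ |

Propositions $\mathsf{con},\mathsf{src},\mathsf{tgt},\mathsf{test}_A,\mathsf{test}_B$ record the kind of a world. One further proposition $\mathsf{init}$ holds only at $q_{in}^1$.

There are two agents $o$ and $e$, and three more agents $\delta_1,\delta_2,\delta_3$ for each instruction $\delta$. In the following table, $i,k\in\{0,1\}$ and $\oplus$ is addition modulo $2$.

| Agent | Class of worlds | Blocks with more than one element |
|---|---|---|
| $o$ | the eight worlds of $\delta$ | none |
| $e$ | $\{s_{ik}\}$ | $\{A_l,B_l,D\}$ and $\{A_{1-l},B_{1-l}\}$, where $l=i\oplus k$ |
| $e$ | $\{t_1\}$ | $\{A_0,A_1\}$ |
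| $\delta_1$ | $\{q^i,s_{i0},s_{i1}\}$ | $\{c,A_0,A_1,B_0,B_1,D\}$ |
| $\delta_2$ | $\{q^k,s_{0k},s_{1k}\}$ | $\{c,A_0,A_1,B_0,B_1,D\}$ |
| $\delta_3$ | $\{q'^{\,i},t_i\}$ | $\{c',A_0,A_1,B_0,B_1,D\}$ |

All other classes are singletons on which the agent distinguishes all actions.

Let $t_*$ be the world $t_1$ of $\delta_*$. The model $M'_P$ is obtained from $M_P$ by making $f_e(t_*)$ the identity.

The intention is that $q^0$ and $q^1$ become distinguishable after the actions $n$ when the machine can reach $(q,n)$. A lone mark $A_l$ at $s_{ik}$ reveals the parity $l\oplus i\oplus k$. If $q^0$ and $q^1$ are distinguishable, then $i$ and $k$ can be determined, and hence so can $l$. It then matters whether $e$ confuses $A_0$ with $A_1$. This separates $t_0$ from $t_1$, and so $q'^{\,0}$ from $q'^{\,1}$. Two or more marks reveal no parity, which ensures that exactly one token is transferred. Using two indices $i,k$ prevents the parity alone from separating $q^0$ from $q^1$.

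Write a point over a world of $\delta$ as $(w,n+\mu)$, where $n$ consists of counters and $\mu$ of marks. Its **source configuration** is $(q,n+|\mu|c)$, and its **target configuration** is $(q',n+|\mu|c')$. Its **colour** $\mathrm{col}(\mu)\subseteq\{A,B\}$ contains $A$ if every mark in $\mu$ is $A_0$ or $A_1$, and contains $B$ if every mark is $B_0$ or $B_1$. Note that

$$\mathrm{col}(\mu+\mu')=\mathrm{col}(\mu)\cap\mathrm{col}(\mu').$$

Three observations follow directly from the tables.

**(O1)** The $o$-class of $(w,n+\mu)$ consists of the points with multiset $n+\mu$ over the six source and target worlds, over $u_A$ if $A\in\mathrm{col}(\mu)$, and over $u_B$ if $B\in\mathrm{col}(\mu)$.

**(O2)** Within an $e$-class, $w$, $n$ and $|\mu|$ are constant. If $w$ is a source world and $|\mu|\ge2$, the colours occurring in the class are exactly $\{A\}$, $\{B\}$ and $\emptyset$. This is because both blocks of marks contain an $A$-mark and a $B$-mark.

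**(O3)** The $\delta_1$-class of $(q^i,n)$ consists of that point and all points over $s_{i0},s_{i1}$ with source configuration $(q,n)$. Every point over a source world of $\delta$ lies in such a class. The same holds for $\delta_2$, using the second index, and for $\delta_3$, using target worlds and target configurations.

### 4.2 Separating points

We first show that differences propagate along the steps of the machine.

**Lemma 7.** *Let $\theta$ be an epistemic bisimulation on $U(M_P)$, let $\delta=(q,c,Z,c',q')$ be an instruction, and let $n\in\mathbb N^C$ vanish on $Z$. Each of the following statements implies the next:*

1. $(q'^{\,0},n+c')\mathrel\theta(q'^{\,1},n+c')$;
2. $(t_1,n+A_0)\mathrel\theta(t_1,n+A_1)$;
3. $(q^0,n+c)\mathrel\theta(q^1,n+c)$.

*Proof.* Put $\chi=\hat K_eK_o\neg(\mathsf{test}_A\vee\mathsf{test}_B)$. By (O1), at a point over $s_{ik}$ this formula says that the colour $\emptyset$ occurs in the $e$-class. By (O2) and the table, it holds exactly when

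$$|\mu|\ge2\quad\text{or}\quad\mu\in\{A_{i\oplus k},B_{i\oplus k},D\}.\tag{$*$}$$

Consequently, the formula

$$\eta=\hat K_o\mathsf{test}_A\wedge\neg\hat K_o\mathsf{test}_B\wedge\hat K_o(\mathsf{src}\wedge\neg\chi)$$

holds at a point of $\delta$ exactly when $\mu$ is the single mark $A_0$ or the single mark $A_1$.

(1 ⇒ 2) The point $x=(t_1,n+A_0)$ lies in the $\delta_3$-class of $(q'^{\,1},n+c')$. It is therefore $\theta$-related to some $y$ in the $\delta_3$-class of $(q'^{\,0},n+c')$. Since $y$ satisfies $\mathsf{tgt}\wedge\eta$, (O3) gives $y=(t_0,n+A_l)$ for some $l$. The $e$-class of $y$ is a singleton, while the $e$-class of $x$ also contains $(t_1,n+A_1)$. Both points in statement 2 are thus related to $y$.

(2 ⇒ 3) Comparing $o$-classes gives $(s_{00},n+A_0)\mathrel\theta(s_{ik},n+A_1)$ for some $i,k$. The first point satisfies $\chi$, so $i\oplus k=1$ by $(*)$. If $i=1$, compare the $\delta_1$-classes of these points. Otherwise, compare their $\delta_2$-classes. In either case the unique control points in the two classes are $(q^0,n+c)$ and $(q^1,n+c)$, so these are related. ∎

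**Corollary 8.** *Let $\delta_*=(q,c,Z,c',q')$, and let $n$ vanish on $Z$. If $(q,n+c)$ is reachable, then $(t_*,n+A_0)\not\equiv_0(t_*,n+A_1)$ in $U(M_P)$. If it is lossily reachable, then $(t_*,n+A_0)\not\equiv(t_*,n+A_1)$ there.*

*Proof.* Let $\theta$ be $\equiv_0$ or $\equiv$, and consider the set of configurations whose two control points are not $\theta$-related. It contains the initial configurations because of $\mathsf{init}$. It is closed under steps by the implication 1 ⇒ 3. When $\theta$ is $\equiv$, it is also downward closed, since $\equiv$ is preserved by actions. In either case it contains $(q,n+c)$. Now use the implication 2 ⇒ 3. ∎

### 4.3 Identifying points

We next show that no unintended differences arise. A **barrier** is a set $R$ of configurations that contains the initial ones, is closed under steps, and contains none at which $\delta_*$ is enabled.

Fix a barrier $R$. A point $(w,n+\mu)$ of an instruction is **exposed** if $|\mu|=1$ and its source configuration is in $R$. Its target configuration is then in $R$ too. No point of $\delta_*$ is exposed.

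We assign a **signature** to each point, in the same way for $M_P$ and $M'_P$. The signature of a control point $(q^i,n)$ records $q$ and $n$, and also records $i$ if $(q,n)\in R$. The signature of a point $(w,n+\mu)$ of $\delta$ records:

- **(S1)** the instruction $\delta$, the kind of $w$, and $n$, $|\mu|$ and $\mathrm{col}(\mu)$;
- **(S2)** the world $w$, if it is a source world and the source configuration is in $R$, or if it is a target world and the target configuration is in $R$;
- **(S3)** the mark $\mu$, if the point is exposed;
- **(S4)** for $w=s_{ik}$, the bit $i\oplus k$ if $\mu$ is empty, and the bit $i\oplus k\oplus l$ if $\mu$ is the single mark $A_l$ or $B_l$.

The data in (S1) determine which of the other clauses apply. An exposed point is determined by its signature.

**Lemma 9.** *Equality of signatures is an epistemic bisimulation on the disjoint union of $U(M_P)$ and $U(M'_P)$.*

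*Proof.* A signature determines the valuation; for $\mathsf{init}$, this uses the fact that $R$ contains the initial configurations. Let $x$ and $y$ have the same signature. We show that, for each agent, the same signatures occur in their classes.

If they are exposed, they are copies of the same point. This point does not belong to $\delta_*$, so its classes are the same in both models. We may therefore assume that they are not exposed.

*Agent $o$.* Control points have singleton classes. Otherwise, let $\mu$ and $\mu'$ be the marks of $x$ and $y$, and use (O1). If $\mu=\mu'$, the classes coincide. If $|\mu|\ge2$, replacing $\mu$ by $\mu'$ at each world preserves signatures. In the remaining case, $\{\mu,\mu'\}$ is $\{A_0,A_1\}$ or $\{B_0,B_1\}$. Replace $\mu$ by $\mu'$, and simultaneously replace each $s_{ik}$ by $s_{i,1-k}$. This bijection between the classes preserves (S1) and (S4). It preserves (S2) because the source configuration is not in $R$ and target worlds are left fixed. Clause (S3) does not apply.

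*Agent $e$.* Control and test points have singleton classes. At a target world, exchanging marks $A_0$ and $A_1$ does not change the signature of an unexposed point. So just one signature occurs in its class, in either model.

At a source world there are three cases. If $\mu$ is empty, the class is a singleton. If $|\mu|\ge2$, then by (O2) the same three colours always occur, and the rest of the signature is constant. If $|\mu|=1$, the class corresponds to one of the two blocks. One block gives the colours $\{A\}$ and $\{B\}$ with bit $0$, together with the colour $\emptyset$. The other gives the colours $\{A\}$ and $\{B\}$ with bit $1$. The signature of $x$ determines which of these occurs.

*Agents $\delta_1,\delta_2,\delta_3$.* A signature determines whether a point lies in one of the classes described in (O3), and if so it determines the configuration of that class. All other classes are singletons. If the configuration is in $R$, the signature also determines the world, so the classes of $x$ and $y$ coincide.

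If it is not in $R$, we match the two classes having that configuration. For $\delta_1$ and $\delta_2$, exchange $q^0$ with $q^1$ and each $s_{ik}$ with $s_{1-i,1-k}$. For $\delta_3$, exchange $q'^{\,0}$ with $q'^{\,1}$ and $t_0$ with $t_1$. Leave all multisets unchanged. These maps preserve signatures, since the exchanged worlds are not recorded and $i\oplus k$ is unchanged. ∎

By the *configurations of a point* we mean $(q,n)$ for a control point $(q^i,n)$, and the source and target configurations for any other point.

**Lemma 10.** *Let $x$ and $y$ have the same signature, and let $\sigma$ be executable at them. Suppose that $R$ is downward closed, or that all configurations of $x$ lie in $R$. Then $x+\sigma$ and $y+\sigma$ have the same signature.*

*Proof.* Under either hypothesis, if a configuration of $x+\sigma$ is in $R$, then so is the corresponding configuration of $x$. Any world recorded after the action was therefore recorded before it. This deals with control points and with (S2). The new data in (S1) are determined by the old data and $\sigma$.

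Suppose that (S3) or (S4) applies to $x+\sigma$. If $\sigma$ is a counter, the same clause applied to $x$ and recorded the same value. If $\sigma$ is a mark, then $x$ and $y$ had no marks. In that case (S3) records $\sigma$ itself, and the new bit in (S4) is determined by the old bit and $\sigma$. ∎

### 4.4 Boolean preconditions

**Proposition 11.** *We have $(M_P,t_*)\equiv(M'_P,t_*)$ if and only if $\delta_*$ is enabled at no lossily reachable configuration.*

*Proof.* If $\delta_*$ is enabled at no such configuration, the lossily reachable configurations form a downward closed barrier. By Lemmas 9 and 10, equality of signatures is then a dynamic bisimulation. It relates the two copies of $(t_*,0)$.

Otherwise, Corollary 8 gives a multiset $n$ and a formula $\varphi$ that holds at $(t_*,n+A_0)$ and fails at $(t_*,n+A_1)$ in $U(M_P)$. Let $[n]$ be a sequence of action modalities listing $n$. The formula

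$$[n][A_0](\varphi\to K_e\varphi)$$

fails at $(M_P,t_*)$. It holds at $(M'_P,t_*)$, where all $e$-classes over $t_*$ are singletons. ∎

To reduce the number of agents, let $M$ be any model with Boolean preconditions and set of agents $G$. Define a model $\widehat M$ with agents $a,b$ and worlds $W\times G$, as follows.

- The world $(w,j)$ satisfies the propositions of $w$ and one new proposition $r_j$.
- The $b$-classes are the sets $\{w\}\times G$, and $f_b$ is always the identity.
- The $a$-classes are the sets $[w]_j\times\{j\}$, and $f_a(w,j)=f_j(w)$.

We may identify $H(\widehat M)$ with $H(M)\times G$. Its $b$-classes are the sets $\{x\}\times G$, and its $a$-classes are the sets $[x]_j\times\{j\}$. Thus an epistemic bisimulation $\theta$ lifts to an epistemic bisimulation $\widehat\theta$, which relates $(x,j)$ to $(y,j)$ whenever $x\mathrel\theta y$. The lift is dynamic if $\theta$ is.

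Conversely, let $\widehat\varphi$ be obtained by recursively replacing each $K_j\psi$ in $\varphi$ with $K_b(r_j\to K_a\widehat\psi)$. By induction, $(x,j)\vDash\widehat\varphi$ exactly when $x\vDash\varphi$. Hence, for finite models, $x\equiv y$ exactly when $(x,j)\equiv(y,j)$.

Call two pointed models $(M,w)$ and $(M',w)$ with agents $a,b$ **neighbours** if they are identical except that $f_a(w)$ is the identity in $M'$ and merges exactly two actions in $M$. The models $\widehat M_P$ and $\widehat M'_P$, pointed at $(t_*,e)$, are neighbours.

**Theorem 12.** *For Boolean preconditions, with $\Sigma$ part of the input, the equivalence problem is $\mathsf{ACK}$-complete. This remains true for neighbours whose preconditions are primitive propositions. No primitive recursive function of the input size bounds the action depth needed to separate such neighbours when they are inequivalent.*

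*Proof.* Membership is Corollary 6. Proposition 11 and the construction of $\widehat M$ give a polynomial-time reduction from non-reachability in lossy counter machines, and $\mathsf{ACK}$ is closed under complement. A primitive recursive bound on the depth would make the algorithm of Corollary 6 primitive recursive on these instances, contradicting $\mathsf{ACK}$-hardness. ∎

### 4.5 Preconditions of depth one

The losses in Proposition 11 arise because another action can be performed at any stage. A precondition of depth one can prevent this. We use an auxiliary world whose deletion signals the end of a phase, a device also used in planning reductions such as [1].

**Theorem 13.** *There is a fixed set of $24$ actions, with fixed preconditions of modal depth one, for which the equivalence problem is $\Pi^0_1$-complete, even for neighbours. In particular, no computable function of the input size bounds the action depth needed to separate inequivalent neighbours over these actions.*

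*Proof.* Inequivalence is recursively enumerable, since one can search for a separating formula.

Given a two-counter machine, form the transfer machine $P$ as before, with pool $c_0$ and counters $c_1,c_2$. Add a fourth counter $c_3$, which no existing instruction mentions, and replace the designated instruction by

$$\delta_*=(q_f,c_3,\emptyset,c_3,q_f).$$

There are $4\cdot6=24$ actions. Call $c_3$ and its five marks **final**. No block of $M_P$ or $M'_P$ contains both a final and a non-final action.

Add to both models an idle agent $\circ$, who has singleton classes and distinguishes all actions. Lemmas 9 and 10 are unaffected. Form $\widehat M_P$ and $\widehat M'_P$, and replace the preconditions by

$$Pre'(\sigma)=\begin{cases}p_\sigma\wedge\hat K_br_\circ&\text{if $\sigma$ is not final,}\\ p_\sigma\wedge\hat K_br_\circ\wedge\neg r_\circ&\text{if $\sigma$ is final.}\end{cases}$$

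These preconditions do not depend on the machine.

By induction on length, the histories under $Pre'$ are the old histories $((w,h),j)$ of two forms:

- those in which $h$ contains no final action;
- those in which $j\ne\circ$ and the only final action in $h$ is its last letter.

Indeed, at a history of the first form the point $((w,h),\circ)$ is present, so $\hat K_br_\circ$ holds. At a history of the second form that point is absent, so no action is executable.

The epistemic relations are the restrictions of the old ones. The $a$-class of each surviving history is unchanged, because blocks do not mix final and non-final actions. Its $b$-class is unchanged too, except that it loses its $\circ$-point when $h$ ends with a final action.

We claim that the two models are equivalent at $(t_*,e)$ under $Pre'$ exactly when the counter machine does not reach $q_f$.

Suppose that it reaches $q_f$. Starting with one token in $c_3$, the machine $P$ reaches a configuration $(q_f,n+c_3)$ with $n(c_3)=0$. Corollary 8 gives a formula $\varphi\in\mathcal L_{EL}$, not mentioning $\circ$, that holds at $(t_*,n+A_0)$ and fails at $(t_*,n+A_1)$ in $U(M_P)$. List $n$ first and the mark last. The corresponding histories over $(t_*,e)$ then survive. Every occurrence of $K_b$ in $\widehat\varphi$ is restricted to some $r_j$ with $j\ne\circ$, so the truth of $\widehat\varphi$ at surviving histories is unchanged. Therefore

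$$[n][A_0](\widehat\varphi\to K_a\widehat\varphi)$$

fails at $(t_*,e)$ in $\widehat M_P$ and holds there in $\widehat M'_P$.

Suppose instead that the machine does not reach $q_f$. Let $R$ consist of the reachable configurations of $P$, together with all configurations in which $c_3$ is empty. Every step preserves the value of $c_3$, and $\delta_*$ requires both the state $q_f$ and a token in $c_3$. So $R$ is a barrier.

Let $\theta$ be equality of signatures for $R$, pulled back to histories, and restrict $\widehat\theta$ to the surviving histories. The $a$-classes of related histories match by Lemma 9. Their $b$-classes match because a signature determines whether a final action has occurred. Thus the restriction is an epistemic bisimulation.

If an action is executable at $(x,j)$, then $x$ contains no final action. All configurations of $x$ consequently have $c_3$ empty and lie in $R$. By Lemma 10, the restriction is a dynamic bisimulation, and the two models are equivalent at $(t_*,e)$. This proves the claim, and with it $\Pi^0_1$-hardness.

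Finally, $\equiv_N$ is decidable uniformly in $N$, by partition refinement on the histories of length at most $N$. A computable bound on the depth would therefore decide equivalence. ∎

Neither lower bound holds with a single agent. In that case, give each history the label consisting of its world and the set of worlds occurring in its class. Equality of labels is an epistemic bisimulation, so labels determine executability, and the label of $x\sigma$ can be computed from that of $x$. The unfolding thus has a computable quotient by a dynamic bisimulation with at most $|W|\,2^{|W|}$ points. Equivalence for one agent is therefore decidable in exponential time, whatever the preconditions.
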